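# Solving for the Noise: The Ultimatum Minigame

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Gale, Binmore, and Samuelson (1995) on the noisy replicator dynamics in the two-offer Ultimatum Game. Noise levels are constant over time, mistakes are uniform, and the ratio of responder noise to proposer noise is held fixed as the noise vanishes. When this ratio is below $3+2\sqrt2$, the subgame-perfect equilibrium is the only limit of asymptotic attractors. Otherwise there is exactly one other limit, a Nash equilibrium that is not subgame-perfect. The proof solves for the noise level in terms of the rest point, so that existence, number, location, and stability can all be read from one rational function. *Journal of Economic Literature* Classification Numbers: C72, C73.

## 1. The Ultimatum Minigame

Two players have four dollars to share. Player I can make a high offer, which is always accepted and gives each player two dollars. Alternatively, he can make a low offer of one dollar. If player II accepts it, player I keeps three. If she refuses, neither is paid.

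Let $x$ be the probability of the high offer and $y$ the probability that a low offer is accepted. Backward induction yields the subgame-perfect equilibrium $S=(0,1)$. The points $(1,y)$ with $y\le\frac23$ form a segment $N$ of further Nash equilibria, sustained by a threat that is never tested.

Gale, Binmore, and Samuelson (1995) asked whether such a threat can survive when mistakes keep putting it to the test. They treat $x$ and $y$ as fractions of a proposing and a responding population, which evolve on $[0,1]^2$ according to

$$\dot x=\Delta_{\rm I}\,x(1-x)(2-3y)+\delta_{\rm I}\left(\tfrac12-x\right), \tag{1}$$

$$\dot y=\Delta_{\rm II}\,y(1-y)(1-x)+\delta_{\rm II}\left(\tfrac12-y\right). \tag{2}$$

The positive constants $\Delta_k$ and $\delta_k$ measure learning and noise in population $k$. Their main theorem (their Proposition 2) fixes the ratio

$$\phi=\frac{\delta_{\rm II}\Delta_{\rm I}}{\delta_{\rm I}\Delta_{\rm II}}$$

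and lets $(\delta_{\rm I},\delta_{\rm II},\Delta_{\rm I},\Delta_{\rm II})\to(0,0,1,1)$. If $\phi<3+2\sqrt2$, then $S$ is the unique limit point of the asymptotic attractors.[^1] If $\phi>3+2\sqrt2$, there are exactly two limit points, $S$ and a point $(1,\underline y)$ of $N$, while another point $(1,\overline y)$ of $N$ is a limit of saddles.

The difficulty is that the limit is degenerate. Without noise, every point of $N$ is a rest point with a singular Jacobian. The original argument, which is the simplest earlier proof known to us, first lists the possible limits of rest points. It then rescales the Jacobian determinant to recover its sign near $N$. Samuelson (1997) gives a book treatment of the model. Seymour (2000) studies noisy replicator dynamics in the full Ultimatum Game, and Binmore and Samuelson (1999) give a general sufficient condition for drift to create stable states near a component of equilibria.

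This paper asks instead which noise level makes a given value of $y$ stationary. The answer is an explicit function $E(y)$. Its level sets give the rest points, its slope gives their stability, and its zeros give their limits.

Reading stability from the slope of a curve of rest points is a standard idea in bifurcation theory (Crandall and Rabinowitz (1973), Iooss and Joseph (1980)). Kianercy and Galstyan (2012) study Boltzmann learning in two-action games using a factored form like (4) below, with the log-odds in place of our function $h$. The equation that determines $\underline y$ and $\overline y$ is due to Gale *et al.* Our contribution is to notice that the curve of rest points of (1)–(2) can be written down exactly, and that the whole theorem then follows from its endpoints.

Section 2 contains the proof. Section 3 compares it with the original and draws a consequence for noise that is not small.

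## 2. Solving for the Noise

The only result we borrow is the linearization test for smooth planar systems (Hirsch and Smale (1974)). A rest point whose Jacobian has negative trace and positive determinant is an asymptotic attractor. One whose Jacobian has negative determinant is a saddle, and is not an asymptotic attractor.

Write $\varepsilon=\delta_{\rm I}/\Delta_{\rm I}$, so that $\delta_{\rm II}/\Delta_{\rm II}=\phi\varepsilon$. For $0<z<1$, let

$$h(z)=\frac{z-\frac12}{z(1-z)}=\frac12\left(\frac1{1-z}-\frac1z\right).$$

Then $h'>0$ and

$$(1-x)h(x)=1-\frac1{2x}. \tag{3}$$

The system has no rest point on the boundary of the square, since $\dot x\neq0$ when $x\in\{0,1\}$ and $\dot y\ne0$ when $y\in\{0,1\}$. In the interior it reads

$$\dot x=\Delta_{\rm I}\,x(1-x)\,[\,2-3y-\varepsilon h(x)\,],\qquad \dot y=\Delta_{\rm II}\,y(1-y)\,[\,1-x-\phi\varepsilon h(y)\,]. \tag{4}$$

Put $g(y)=2(2-3y)h(y)$. On the open set $D=\{y\in(\frac12,1):\phi g(y)<1\}$, define

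$$X(y)=\frac1{2-\phi g(y)},\qquad E(y)=\frac{1-X(y)}{\phi h(y)}.$$

These functions depend on the parameters only through $\phi$. They satisfy $0<X<1$ and $E>0$.

**Lemma 1.** *For any positive parameters, the rest points of (1)–(2) are precisely the points $(X(y),y)$ with $y\in D$ and $E(y)=\varepsilon$. Such a point is an asymptotic attractor if $E'(y)<0$ and a saddle if $E'(y)>0$.*

*Proof.* By (4), the rest points are the interior solutions of

$$\varepsilon h(x)=2-3y,\qquad \phi\varepsilon h(y)=1-x. \tag{5}$$

The second equation forces $y>\frac12$. Given the second equation, the first is equivalent to $(1-x)h(x)=\phi(2-3y)h(y)$, and so by (3) to $1/x=2-\phi g(y)$. This has a solution $x\in(0,1)$ exactly when $y\in D$, namely $x=X(y)$. The second equation then says that $\varepsilon=E(y)$.

The brackets in (4) vanish at a rest point, so the Jacobian there is

$$-\begin{pmatrix}\Delta_{\rm I}x(1-x)&0\\0&\Delta_{\rm II}y(1-y)\end{pmatrix}\begin{pmatrix}\varepsilon h'(x)&3\\1&\phi\varepsilon h'(y)\end{pmatrix}.$$

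Its trace is negative, and its determinant has the sign of $d=\phi\varepsilon^2h'(x)h'(y)-3$.

Equations (5) hold identically on $D$ when $x=X(y)$ and $\varepsilon=E(y)$. Differentiating them gives

$$\varepsilon h'(x)X'+3=-h(x)E',\qquad X'+\phi\varepsilon h'(y)=-\phi h(y)E'.$$

Subtract the first equation from $\varepsilon h'(x)$ times the second. Since $\phi\varepsilon h(y)=1-x$, the result is

$$d=-\bigl[(1-x)h'(x)-h(x)\bigr]E'(y)=-\frac{E'(y)}{2x^2}, \tag{6}$$

where the last step uses the derivative of (3). The linearization test completes the proof. ∎

We can now prove the theorem. Our statement also counts the rest points and covers the borderline ratio $\phi=3+2\sqrt2$.

**Proposition 1.** *Fix $\phi>0$. The following holds for all positive parameters with ratio $\phi$ for which $\varepsilon=\delta_{\rm I}/\Delta_{\rm I}$ is below a positive bound depending only on $\phi$.*

*Case 1: $\phi<3+2\sqrt2$. The system (1)–(2) has exactly one rest point. It is an asymptotic attractor, and it converges to $S$ as $\varepsilon\to0$.*

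*Case 2: $\phi\ge3+2\sqrt2$. The system has exactly three rest points. Two are asymptotic attractors, which converge to $S$ and $(1,\underline y)$ as $\varepsilon\to0$. The third is a saddle, which converges to $(1,\overline y)$. Here $\underline y$ and $\overline y$ are the roots of*

$$\phi(2-3y)(2y-1)=y(1-y). \tag{7}$$

*They satisfy $\frac12<\underline y\le2-\sqrt2\le\overline y<\frac23$, and the inequalities are all strict when $\phi>3+2\sqrt2$.*

*In particular, as $(\delta_{\rm I},\delta_{\rm II},\Delta_{\rm I},\Delta_{\rm II})\to(0,0,1,1)$ with $\phi$ fixed, the set of limit points of asymptotic attractors is $\{S\}$ in Case 1 and $\{S,(1,\underline y)\}$ in Case 2.*

*Proof.* In terms of the odds $r=y/(1-y)$,

$$g(y)=\frac{2-3y}{1-y}\cdot\frac{2y-1}{y}=(2-r)\left(1-\frac1r\right)=3-r-\frac2r .$$

Thus $g$ rises strictly from $0$ at $y=\frac12$ to $3-2\sqrt2=1/(3+2\sqrt2)$ at $y=2-\sqrt2$, where $r=\sqrt2$. It then falls strictly, passing through $0$ at $y=\frac23$ and tending to $-\infty$ as $y\to1$. Since (7) is the equation $\phi g(y)=1$, its roots in Case 2 lie as stated, and

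$$D=(\tfrac12,1)\ \text{ in Case 1},\qquad D=(\tfrac12,\underline y)\cup(\overline y,1)\ \text{ in Case 2}.$$

The definitions of $X$ and $E$ give their limits at the endpoints of $D$:

| Endpoint | $\frac12$ | $\underline y$ | $\overline y$ | $1$ |
|:--|:-:|:-:|:-:|:-:|
| Limit of $X$ | $\frac12$ | $1$ | $1$ | $0$ |
| Limit of $E$ | $+\infty$ | $0$ | $0$ | $0$ |

Because $E$ is a nonconstant rational function, $E'$ has finitely many zeros. We can therefore choose disjoint open intervals in $D$, one adjoining each endpoint other than $\frac12$, on which $E'$ does not vanish. Since $E$ is positive and tends to zero at these endpoints, $E'<0$ on the intervals to the left of $\underline y$ and $1$, and $E'>0$ on the interval to the right of $\overline y$. On the rest of $D$, continuity and the limit at $\frac12$ keep $E$ bounded away from zero.

For all small $\varepsilon$, the equation $E(y)=\varepsilon$ therefore has exactly one solution in each interval and none elsewhere. Each solution tends to the corresponding endpoint as $\varepsilon\to0$. Lemma 1 identifies these solutions with the rest points and gives their stability, and the table gives their limits. ∎

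The two kinds of equilibrium correspond to the two ways in which the fraction defining $E$ can become small. Its denominator can grow, so that almost all responders accept low offers, and this leads to $S$. Or its numerator can shrink, so that almost no low offers are made, and this leads to $N$. The second route is open only when responders are noisy enough for $\phi g$ to reach one.

## 3. What Has Been Saved?

An argument that begins by sending the noise to zero has four separate tasks:

1. It must list the possible limits of rest points, discarding the spurious candidate $(0,0)$.
2. It must show that rest points really exist near the candidates in $N$, where the singular Jacobian prevents a direct use of the implicit function theorem.
3. It must sign a determinant that tends to zero along those rest points.
4. It must treat $S$, which is not among the solutions of (7).

Gale *et al.* carry out the first task in their Lemma 1, which bounds the number of limit points from above. For the third, they rescale a column of the Jacobian, substitute a rest-point condition, and remove a vanishing factor. They then pass to the limit and compare the roots of a second quadratic with those of (7). The second and fourth tasks, and the proof in Case 1, are left to the reader.

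In Section 2, all four tasks reduce to seeing where the graph of $E$ meets a low horizontal line. Existence comes from the intermediate value theorem. No limit of a determinant is taken, because (6) is exact. Nor is $E'$ ever calculated, because its sign near a zero of $E$ is settled by the side on which $D$ lies. The same argument serves for $S$ and for $N$. It also serves at the borderline ratio, where (7) has a double root and the limiting determinant of the original proof is zero even after rescaling.

Since Lemma 1 involves no approximation, it shows as well that the attractor which converges to $(1,\underline y)$ is present at every noise level.

**Proposition 2.** *Let $\phi\ge3+2\sqrt2$. For every $\varepsilon>0$, the system (1)–(2) has exactly one rest point $(x,y)$ with $y<\underline y$. It is an asymptotic attractor, and*

$$1-x<\min\left\{\frac12,\ \frac{\varepsilon}{4-6\underline y}\right\}.$$

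*Proof.* On $(\frac12,\underline y)$ we have $g>0$ and $g'>0$, so that $X>\frac12$ and $X'>0$. Since $1-X$, $h$, and $h'$ are also positive there, $E'<0$. Hence $E$ falls from $+\infty$ to $0$ on this interval and takes the value $\varepsilon$ exactly once. Lemma 1 gives the rest point and its stability. Finally, (5) and $\phi g(\underline y)=1$ give

$$1-x=\phi\varepsilon h(y)<\phi\varepsilon h(\underline y)=\frac{\varepsilon}{4-6\underline y}.\qquad∎$$

For example, take the noise levels $\delta_{\rm I}=0.01$ and $\delta_{\rm II}=0.1$ from Fig. 4 of Gale *et al.*, with $\Delta_k=1-\delta_k$. Then $\phi=11$, $\varepsilon=1/99$, and $\underline y\approx0.527$. There is therefore an asymptotic attractor at which more than 98% of proposers make the high offer.

## 4. Conclusion

Once the noise ratio is fixed, the rest points of (1)–(2) lie on a single rational curve, and the selection theorem of Gale, Binmore, and Samuelson describes the ends of that curve. The proof rests on the cancellation in (3), which is available because a responder's gain from accepting is proportional to the frequency of low offers. We have considered only the two-offer game with constant noise levels and uniform mistakes. Their variant with endogenous noise and their numerical study of the forty-offer game concern different systems and are not treated here.

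[^1]: An *asymptotic attractor* is an asymptotically stable rest point: trajectories that start sufficiently close to it stay close and converge to it.
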